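# The Price of Robustness for the p-Norm Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentile showed that the $p$-norm algorithm with logarithmic $p$ learns $r$-of-$k$ threshold functions of $n$ boolean attributes with $O(k^2\ln n)$ mistakes, whatever its learning rate. A tuned Winnow needs only $O(rk\ln n)$, and he asked whether a variant of the $p$-norm algorithm can be linear in $k$. We show that the quadratic dependence comes from robustness itself. We consider mistake-driven general additive algorithms with a constant learning rate and a differentiable convex potential that is symmetric in the attributes. Suppose that such an algorithm learns single attributes with $O(\ln n)$ mistakes at every rate in $[\eta,\Lambda\eta]$. We prove that at rate $\eta$ it can be forced to make $\Omega(k\min\{k,\Lambda\}\ln n)$ mistakes on noise-free $r$-of-$k$ functions, for all $r\le k\le n^{1/6}$. For disjunctions we match this bound for every $\Lambda$. If the algorithm may depend on $k$, the answer to Gentile's question is positive: a one-sided $p$-norm algorithm needs no learning rate, is linear in $k$, and keeps the constant 2 in front of the attribute errors.

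**Keywords:** on-line learning, mistake bounds, lower bounds, learning rate, disjunctions

## 1. Introduction

We study on-line classification of boolean vectors by linear threshold functions. In each trial the learner sees an instance in $\{0,1\}^n$, predicts a label in $\{-1,+1\}$, and is told the correct label. The targets are the *$r$-of-$k$ threshold functions*, which equal $+1$ when at least $r$ of $k$ relevant attributes are on. The case $r=1$ gives monotone disjunctions, and $r=k=1$ gives single attributes.

Our learners are the *general additive* algorithms of Grove, Littlestone, and Schuurmans (2001) and Kivinen and Warmuth (2001), which are the mistake-driven form of mirror descent. Such an algorithm sums the signed instances on which it has erred and multiplies the sum by a *learning rate*. Its weight vector is the gradient of a convex *potential* at the resulting point. The Perceptron, Winnow and the $p$-norm algorithms all have this form.

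Gentile (2003) found that the $p$-norm algorithm with $p\approx 2\ln n$ and zero initial weights has mistake bounds logarithmic in $n$, although its predictions do not depend on the learning rate. Winnow has no such robustness. However, Winnow learns $k$-literal disjunctions with $O(k\ln n)$ mistakes without knowing $k$ (Littlestone, 1988), whereas Gentile's Corollary 11 gives $O(k^2\ln n)$. He asked whether some variant of the $p$-norm algorithm is linear in $k$. He also asked for a simple and efficient algorithm whose number of mistakes is at most

$$2a+c_1k\ln n+c_2\sqrt{a\,k\ln n}, \tag{1}$$

where $a$ counts attribute errors and $c_1,c_2$ may depend on $r$.

Our main result (Theorem 4) is a lower bound for every differentiable convex potential that treats the attributes symmetrically. Suppose the algorithm learns single attributes with at most $H\ln n$ mistakes at every rate in $[\eta,\Lambda\eta]$, where $H,\Lambda\ge1$. Then, for $k\le n^{1/6}$, at rate $\eta$ it can be forced to make

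$$\Omega\!\left(\frac{k\,\min\{\Lambda,\;k/H\}\,\ln n}{\ln (2H)}\right) \tag{2}$$

mistakes on a noise-free $k$-literal disjunction. For constant $H$, tolerating a factor $\Lambda$ in the learning rate therefore costs a factor $\min\{k,\Lambda\}$ over Winnow. The bound extends to all $r$ (Corollary 5). In the same range of $k$, it shows that Gentile's noise-free bounds are tight for his algorithms (Corollary 6), and that no other symmetric potential improves their order while keeping both robustness and logarithmic behavior on single attributes.

Our second result is a one-sided $p$-norm algorithm. It matches (2) up to the factor $\ln(2H)$ whenever $k\ge H$, and so up to a constant when $H$ is constant (Theorem 9 and Corollary 10). When it is told $k$, it achieves (1) with no learning rate and no information about the noise (Theorem 8).

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the lower bound and Section 5 proves the upper bounds. Each of these two sections ends with a comparison to earlier work.

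## 2. Preliminaries

We identify an instance $\mathbf x\in\{0,1\}^n$ with the set $X\subseteq[n]$ of attributes that are on. Vectors in $\mathbb R^{n+1}$ have coordinates $1,\dots,n$ followed by a bias coordinate, indexed $0$. We write $w(X)=\sum_{i\in X}w_i$ and $z_+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. Throughout, $n\ge2$, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

A *symmetric potential* is a differentiable convex function $\Phi:\mathbb R^{n+1}\to\mathbb R$ that is invariant under permutations of coordinates $1,\dots,n$. Together with a rate $\eta>0$, it defines an algorithm. The algorithm keeps the *counts*

$$(\mathbf s,b)=\sum y_t(\mathbf x_t,1),$$

summed over its past mistakes. It sets $\mathbf w=\nabla\Phi(\eta\mathbf s,\eta b)$ and predicts $\operatorname{sign}(w(X)+w_0)$. We take $\operatorname{sign}(0)=+1$. The proofs in Section 4 apply equally if $\operatorname{sign}(0)=-1$.

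Let $M_\eta(r,k)$ be the supremum of the number of mistakes over all sequences labeled by an $r$-of-$k$ function, and let $M_\eta(k)=M_\eta(1,k)$. Every deterministic learner satisfies

$$M_\eta(k)\ge k\lfloor\log_2(n/k)\rfloor \tag{3}$$

(Littlestone, 1988), since an adversary can force a binary search in each of $k$ disjoint blocks of attributes.

We will use two standard consequences of symmetry.

**Lemma 1.** *Let $\Phi$ be a symmetric potential and $\mathbf w=\nabla\Phi(\boldsymbol\theta)$.*

1. *For $i,j\in[n]$, if $\theta_i\ge\theta_j$ then $w_i\ge w_j$.*
2. *$\Phi(\bar\theta\mathbf 1,\theta_0)\le\Phi(\boldsymbol\theta)$, where $\bar\theta=\frac1n\sum_{i=1}^n\theta_i$.*

**Proof:** If $\theta_i=\theta_j$ then $w_i=w_j$ by symmetry. Otherwise, let $\boldsymbol\theta'$ be $\boldsymbol\theta$ with these coordinates exchanged. Convexity gives $0=\Phi(\boldsymbol\theta')-\Phi(\boldsymbol\theta)\ge-(w_i-w_j)(\theta_i-\theta_j)$. Part 2 is Jensen's inequality for the average over all permutations. $\square$

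## 3. The algorithms

A fixed threshold, a uniform initial vector and a symmetric affine recoding of the instances can all be absorbed into $\Phi$. For example, $\sum_{i=1}^n e^{\theta_i}-n\theta_0$ gives Winnow with threshold $n$ and update factor $e^\eta$.

The algorithms in parts 1 and 2 of Gentile's Corollary 11 recode the attributes as $\pm1$ and append $\ell$ constant attributes. Their potential is

$$\tfrac12\big\|(2\theta_1-\theta_0,\dots,2\theta_n-\theta_0,\underbrace{\theta_0,\dots,\theta_0}_{\ell})\big\|_p^2. \tag{4}$$

Part 1 has $\ell=1$ and $p=2\ln(n+1)$. Part 2 has $\ell=|k-2r+1|$ and $p=2\ln\frac{n+\ell}{k+\ell}$. Since (4) is homogeneous, the predictions do not depend on $\eta$.

Table 1 gives the variant analyzed in Section 5. It keeps the $0/1$ coding, ignores negative counts, scales the bias by $\beta$, and may cap the threshold. It takes $O(n)$ arithmetic operations per trial. Its symmetric potential is

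$$\frac1p\sum_{i=1}^n(\theta_i)_+^p+\int_0^{-\beta\theta_0}\min\{z_+,R\}^{p-1}\,dz.$$

When $R=\infty$, the rate has no effect.

*Table 1.* The one-sided $p$-norm algorithm.

> **Parameters:** $p=2+2\log_2n$; bias scale $\beta\in[1/n,1]$; cap $R\in(0,\infty]$; rate $\eta>0$.
>
> Start with $\mathbf s=\mathbf 0$ and $b=0$. In each trial:
>
> - Receive $X$. Predict $+1$ if and only if
> $$\sum_{i\in X}(s_i)_+^{p-1}\ \ge\ \beta\,\min\{(-\beta b)_+,\,R/\eta\}^{p-1}.$$
> - Receive $y$. After a mistake, add $y\mathbf x$ to $\mathbf s$ and $y$ to $b$.

## 4. A lower bound for robust algorithms

The proof compares the potential at the end of two runs. In the first run the target is a single attribute and the rate is large. A good mistake bound then forces a threshold comparable to the total positive weight.

In the second run the target is a disjunction. Over $t$ mistakes each relevant count gains only about $t/k$, while some irrelevant counts rise about $\sqrt{t\ln n}$ above their mean. The algorithm can stop erring early only if a large surplus of false positives has pushed that mean down. We show that convexity makes such a state incompatible with the first run.

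Two technical lemmas prepare the two runs.

**Lemma 2.** *Let $\Phi$ be a symmetric potential. Let $D\ge4$ and $P\ge1$ be integers with $(eD)^P\le\sqrt n$, and suppose $M_\eta(1)\le DP/4$. Then there are counts $(\mathbf s^*,b^*)$, with weights $\mathbf v=\nabla\Phi(\eta\mathbf s^*,\eta b^*)$, such that:*

1. *$|b^*|\le DP/4$, $\ |s_i^*|\le P$ for all $i$, and $s^*_i=P$ for at least $\sqrt n$ attributes;*
2. *$v_0\le0$ and $\sum_{i=1}^n(v_i)_+\le2D|v_0|$.*

**Proof:** Let $V$ be the set of attributes that agree with all labels so far. Call $i$ *live* if $s_i>-P$. Call a set $X$ of live attributes *admissible* if $|X|\le2n/D$ and $|X\cap V|\le2|V|/D$. The adversary repeatedly applies the first of these rules that is applicable.

- If some admissible set is predicted $+1$, present it with label $-1$.
- If fewer than $P$ positive examples have been given, present a subset of $V$ of size $\lceil|V|/D\rceil$ with label $+1$.
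- Stop.

The set $V$ never becomes empty. We check by induction that every trial is a mistake. If all trials so far were mistakes, there were at most $DP/4$ of them. Using $1-z\ge e^{-2z}$ on $[0,1/2]$, we get

$$|V|\ge nD^{-P}(1-2/D)^{DP/4}\ge n(eD)^{-P}\ge\sqrt n\ge D.$$

The set in the second rule is therefore admissible, so it is predicted $-1$ whenever that rule is used. Hence the next trial is a mistake too.

The process thus stops within $DP/4$ trials, after exactly $P$ positive examples. Only live counts are ever decreased, so part 1 holds for the final counts.

At the end, every admissible $X$ has $v(X)\le-v_0$. Taking $X=\emptyset$ gives $v_0\le0$. Dealing out the live attributes cyclically, those of $V$ first, splits them into $D$ admissible sets. Subsets of admissible sets are admissible, so the positive weights of the live attributes sum to at most $D|v_0|$.

The negative examples have total size at most $(DP/4)(2n/D)=Pn/2$, and an attribute that is not live occurs in at least $P$ of them. So at most $n/2$ attributes are not live. By Lemma 1, none of them outweighs a live attribute. Part 2 follows. $\square$

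The next lemma supplies patterns for the irrelevant attributes that fluctuate however they are labeled. Fix

$$\delta=10^{-6},\qquad m=\lfloor n^{2/5}\rfloor.$$

Suppose that for each $u\in[T]$ we have a partition of a set $F\subseteq[n]$ into *patterns* $Y_{u,1},\dots,Y_{u,Q}$. A *history* of length $t\le T$ chooses a pattern $Y_{u,\alpha_u}$ and a label $y_u$ for each $u\le t$. Let $t^+$ be its number of positive labels. For $i\in F$, put

$$\tilde s_i=\sum_{u\le t:\ i\in Y_{u,\alpha_u}}y_u,\qquad d_i=\tilde s_i-\frac1Q\sum_{u\le t}y_u .$$

Finally, let $U_t=\sqrt{(t/Q)\ln n}$ and $t_0=(Q/50)\ln n$.

**Lemma 3.** *Let $n$ exceed a suitable absolute constant. Let $2\le Q\le k\le n^{1/6}$, $1\le G\le k$ and $1\le T\le k^2\ln n$ be integers, and let $|F|=n-k$. There are patterns as above, and a partition of $F$ into groups $F_1,\dots,F_G$, such that:*

1. *every pattern has size within $n/(2G)$ of $n/Q$, and every group has size at most $2n/G$;*
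2. *for every history of length $t\le t_0$, more than $n^{3/4}$ attributes have $\tilde s_i\ge\lfloor t^+/k\rfloor$;*
3. *for every history of length $t>t_0$, every group has more than $n^{3/4}$ attributes with $d_i\ge100\,\delta U_t$;*
4. *for every history of length $t>t_0$, at most $m$ attributes have $|d_i|>6U_t$.*

The proof is a random construction and appears in Appendix A. We can now prove the main theorem.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\Phi$ be a symmetric potential, $\eta>0$, $H\ge1$ and $\Lambda\in[1,\infty]$. Suppose that $M_{\eta'}(1)\le H\ln n$ for every real $\eta'\in[\eta,\Lambda\eta]$. Then for every $1\le k\le n^{1/6}$,*

$$M_\eta(k)\ \ge\ c\,\frac{k\,\min\{\Lambda,\,k/H\}\,\ln n}{\ln(2H)}.$$

**Proof:** Let $D\ge4$ be the least integer with $\delta D\ge4H\ln(eD)$. Then $D=O(H\ln(2H))$ and $\ln(eD)=O(\ln(2H))$. Set

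$$P=\Big\lceil\frac{\delta\ln n}{\ln(eD)}\Big\rceil,\quad Q=\Big\lceil\max\Big\{8D,\frac{k\ln(eD)}{\Lambda}\Big\}\Big\rceil,\quad G=\lfloor\delta k\rfloor,\quad T=\Big\lfloor\frac{\delta^2G^2\ln n}{Q}\Big\rfloor.$$

It suffices to show that $M_\eta(k)=\Omega((k^2/Q)\ln n)$. If $Q>k$, or if $k$ is below an absolute constant, this follows from (3). So assume that $Q\le k$ and that $k$, and hence $n$, is large. Then $T=\Omega((k^2/Q)\ln n)$, and we will force $T$ mistakes.

*The adversary.* The target is the disjunction of a set $K$ of $k$ attributes. Apply Lemma 3 to $F=[n]\setminus K$. Suppose that $t<T$ trials have been played, all of them mistakes.

An *edit set* is either a subset of $F$ of size at most $m$, which we call *small*, or, provided $t>t_0$, one of the groups. A *candidate* is a subset of $F$ that agrees with some pattern $Y_{t+1,\alpha}$ outside some edit set. Let $j\in K$ have the least count in $K$.

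If some candidate $X$ is predicted $+1$, the adversary presents it with label $-1$. Otherwise, if $X\cup\{j\}$ is predicted $-1$ for some candidate $X$, the adversary presents that set with label $+1$. Either move is a mistake and agrees with the target.

The patterns and labels used form a history. For $i\in F$, the difference $|s_i-\tilde s_i|$ is at most the number of trials whose edit set contained $i$. Also $s_j=\lfloor t^+/k\rfloor$, and every count in $K$ is $s_j$ or $s_j+1$.

Assume, for a contradiction, that no move exists after $t<T$ trials. Let $\boldsymbol\theta=\eta(\mathbf s,b)$ and $\mathbf w=\nabla\Phi(\boldsymbol\theta)$ describe the algorithm at that time, and put $\tau=w_j$.

*The final weights.* As $X$ ranges over the candidates, $w(X)+w_0$ stays in a half-open interval with endpoints $-\tau$ and $0$. Hence $\tau>0$. Varying $X$ on an edit set, and averaging over the $Q$ patterns, we obtain respectively

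$$\sum_{i\in E}|w_i|<\tau\ \text{ for every edit set }E,\qquad |\omega|\le\tau,\ \text{ where }\omega=\frac{w(F)}Q+w_0. \tag{5}$$

In particular $w_i<w_j$ for all $i\in F$. By Lemma 1,

$$s_i<s_j=\lfloor t^+/k\rfloor\qquad(i\in F). \tag{6}$$

The small edit sets used so far cover at most $mT\le n^{11/15}\ln n\le n^{3/4}$ attributes. If $t\le t_0$, no group has been edited, and part 2 of Lemma 3 gives an unedited attribute that violates (6). So $t>t_0$, and (5) applies to the groups.

Put $L=w(K)$. By Lemma 1, every weight in $K$ is at least $\tau$. Therefore

$$\tau\le L/k,\qquad\sum_{i\in F}|w_i|\le G\tau\le\delta L. \tag{7}$$

*The final counts.* Write $U=U_t$ and $B=-b$. From $t_0<t\le T$ we get

$$\frac{\ln n}8\le U\le\frac{\delta^2k\ln n}Q,\qquad\frac tG\le\delta U,\qquad\frac tk\le\delta^2U. \tag{8}$$

Some group has served as the edit set at most $t/G$ times. By part 3 of Lemma 3, it contains an attribute $i$ that has $d_i\ge100\,\delta U$ and lies in none of the small edit sets used. For this attribute, (6) gives $t/k>s_i\ge d_i-B/Q-t/G$. Hence

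$$B/Q\ge98\,\delta U. \tag{9}$$

By part 1 of Lemma 3, every instance presented has size within $n/(2G)+2n/G+1\le3n/G$ of $n/Q$. So the mean count $\bar s=\frac1n\sum_{i=1}^ns_i$ satisfies

$$|\bar s+B/Q|\le3t/G\le3\delta U. \tag{10}$$

*The run at a larger rate.* Let $\lambda=20\,\delta U/P$. For large $n$ we have $P\le2\delta\ln n$, so (8) gives $\lambda\ge1$. It also gives

$$\lambda\le20\,\delta^2k\ln(eD)/Q\le\Lambda.$$

Thus $M_{\lambda\eta}(1)\le H\ln n\le DP/4$. Moreover $(eD)^P\le eDn^\delta\le\sqrt n$, because $D\le k$.

Take $(\mathbf s^*,b^*)$ and $\mathbf v$ from Lemma 2 at rate $\lambda\eta$. Put $\boldsymbol\theta^*=\lambda\eta(\mathbf s^*,b^*)$, so that $\mathbf v=\nabla\Phi(\boldsymbol\theta^*)$. Permuting the attributes preserves the conclusions of that lemma, so we may assume $s_i^*=P$ for all $i\in K$.

*First comparison: $\Phi(\boldsymbol\theta^*)>\Phi(\boldsymbol\theta)$.* For any $(\mathbf s',b')$,

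$$\mathbf w\cdot(\mathbf s',b')=\sum_{i\in K}w_is_i'+\sum_{i\in F}w_i\Big(s_i'-\frac{b'}Q\Big)+\omega b'. \tag{11}$$

Apply this first to $(\mathbf s,b)$. The first term is at most $L(t/k+1)$ and the last is at most $\tau t$. In the middle term write $s_i-b/Q=d_i+(s_i-\tilde s_i)$. There are three contributions.

- The terms $w_id_i$ with $|d_i|\le6U$ sum to at most $6\delta LU$, by (7).
- The remaining attributes form a small edit set, by part 4 of Lemma 3. Since $|d_i|\le t$, their terms $w_id_i$ sum to at most $\tau t$.
- The terms $w_i(s_i-\tilde s_i)$ sum to at most $\tau t$, by (5) applied to the edit set of each trial.

By (7) and (8), for large $n$,

$$\mathbf w\cdot(\mathbf s,b)\le L\,(4t/k+1+6\delta U)\le8\delta LU.$$

Next apply (11) to $(\mathbf s^*,b^*)$. By (5), (7), Lemma 2 and $8D\le Q\le k$,

$$\mathbf w\cdot(\mathbf s^*,b^*)\ge LP-\delta L\Big(P+\frac{DP}{4Q}\Big)-\frac Lk\cdot\frac{DP}4\ge\frac{LP}2.$$

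Since $\lambda P=20\,\delta U$, convexity yields

$$\Phi(\boldsymbol\theta^*)-\Phi(\boldsymbol\theta)\ge\mathbf w\cdot(\boldsymbol\theta^*-\boldsymbol\theta)\ge2\eta\delta LU>0.$$

*Second comparison: $\Phi(\boldsymbol\theta)\ge\Phi(\boldsymbol\theta^*)$.* By part 2 of Lemma 1, convexity at $\boldsymbol\theta^*$, and $v_0\le0$,

$$\frac{\Phi(\boldsymbol\theta)-\Phi(\boldsymbol\theta^*)}\eta\ \ge\ \sum_{i=1}^nv_i(\bar s-\lambda s_i^*)+|v_0|\,(B+\lambda b^*). \tag{12}$$

By (10), each $\bar s-\lambda s_i^*$ is within $23\,\delta U$ of $-B/Q$. By (9), it therefore lies in $[-2B/Q,0]$. Negative weights thus contribute nonnegatively to the sum, which by Lemma 2 is at least

$$-\frac{2B}Q\cdot2D|v_0|\ge-\frac{B|v_0|}2.$$

Also $\lambda|b^*|\le5\delta UD\le BD/Q\le B/8$. So the right-hand side of (12) is nonnegative.

The two comparisons contradict each other. Hence the adversary can move in each of the first $T$ trials. $\square$

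**Corollary 5.** *Under the hypotheses of Theorem 4, the same bound, with a smaller absolute constant, holds for $M_\eta(r,k)$ whenever $1\le r\le k\le n^{1/6}$.*

**Proof:** First let $r\le(k+1)/2$. Keep $r-1$ relevant attributes always on, so that their counts equal $b$. On the other $n'=n-r+1$ attributes, the algorithm is given by the symmetric potential obtained by substituting $\theta_0$ for those $r-1$ arguments of $\Phi$. The target becomes a disjunction of $k'=k-r+1\ge k/2$ attributes. We have $(k')^6\le k^6-(r-1)\le n'$ and $\ln n\le2\ln n'$. So Theorem 4 applies with $2H$ in place of $H$.

If $r>(k+1)/2$, complement the instances and negate the labels and predictions. This exchanges $r$-of-$k$ and $(k-r+1)$-of-$k$ functions, and it preserves single attributes. The resulting algorithm has the symmetric potential $\Phi(\theta_1-\theta_0,\dots,\theta_n-\theta_0,-\theta_0)$ and the opposite rule for ties. The first case applies to it. $\square$

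**Corollary 6.** *Let $n\ge3$ and $1\le r\le k\le n^{1/6}$. The algorithms in parts 1 and 2 of Corollary 11 of Gentile (2003) both have $M_\eta(r,k)=\Theta(k^2\ln n)$ for every $\eta>0$.*

**Proof:** The upper bounds are those of the cited corollary. Theorem 8 of Gentile (2003), applied with a unit comparison vector, margin 1 and zero initial weights, gives $M_\eta(1)\le(p-1)(n+\ell)^{2/p}$ for (4). This is $O(\ln n)$ in both cases. Apply Corollary 5 with $\Lambda=\infty$. $\square$

The closest earlier lower bound that we know is due to Kivinen, Warmuth, and Auer (1997). They prove a linear dependence on $n$ for algorithms that add multiples of the instances directly to their weights. That result does not apply to algorithms with logarithmic bounds. From their adversary we take the device of preparing instances with both labels and presenting one that is misclassified. The use of the best of many random attributes comes from the lower bound for expert advice of Cesa-Bianchi et al. (1997).

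Sabato et al. (2015) study the gap between $k^2$ and $rk$, and show that the quadratic rate is real for uniform convergence. Gupta, Moondra, and Singh (2026) study how the best potential depends on the sparsity of the loss vectors, with lower bounds for particular potentials. We know of no earlier bound that charges all symmetric potentials for the range of learning rates they tolerate.

## 5. Upper bounds

We now analyze Table 1. Our choice of $p$ gives $n2^{2-p}=1/n\le\beta$. Hence, for $N\ge4p$, $z\ge N/2$ and $0\le q\le p$,

$$(z+1)^q\le2z^q,\qquad(z-1)^q\ge z^q/2,\qquad n(N/2)^{p-2}\le\beta N^{p-2}. \tag{13}$$

The following lemma shows that a small bias scale slows the growth of the norm, even on dense instances.

**Lemma 7.** *Let $R=\infty$, $\boldsymbol\xi=(\mathbf s,-\beta b)$ and $N=\|\boldsymbol\xi_+\|_p$. On any sequence, after $M$ mistakes, $N^2\le25p^2+8p\beta M$.*

**Proof:** A mistake adds $y\mathbf z$ to $\boldsymbol\xi$, where $\mathbf z=(\mathbf x,-\beta)$. If $N<4p$ before the update, then afterwards $N\le4p+(n+1)^{1/p}\le5p$.

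Suppose instead that $N\ge4p$. Let $S=\sum_{i\in X}(s_i)_+^{p-1}$ and $\mu=|S-\beta(\xi_0)_+^{p-1}|$, so that $S\le\mu+\beta N^{p-1}$. Since the trial is a mistake, Taylor's theorem bounds the increase of $N^p$ by

$$-p\mu+\frac{p^2}2\sum_{i=0}^nz_i^2\,(\xi_i+1)_+^{p-2}.$$

We bound the sum using (13). Attributes with $s_i\ge N/2$ contribute at most $4S/N$. The other attributes contribute at most $2\beta N^{p-2}$ in total, and so does the bias. The increase is thus at most

$$-p\mu+\frac{2p^2\mu}N+4p^2\beta N^{p-2}\le4p^2\beta N^{p-2}.$$

By concavity of $z\mapsto z^{2/p}$, the quantity $N^2$ increases by at most $8p\beta$. Induction on $M$ completes the proof. $\square$

### 5.1. Linear dependence on a known k

The *attribute error* of a function on an example is the least number of bits of the instance that must be flipped for the function to agree with the label.

**Theorem 8.** *Run Table 1 with $R=\infty$ and any $\eta>0$ on any finite sequence of examples. Let $a$ be the total attribute error, over the mistaken trials, of any $r$-of-$k$ function. Then the number $M$ of mistakes satisfies*

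$$M\le2a+60Z+8\sqrt{aZ},\qquad\text{where } Z=p\beta\,(k+r/\beta)^2.$$

*In particular, $\beta=r/k$ gives $M\le2a+240\,rkp+16\sqrt{a\,rkp}$.*

**Proof:** Let $\mathbf u$ equal $1$ on the relevant set $K$, $0$ on the other attributes, and $(r-\frac12)/\beta$ on the bias. Put $W=k+r/\beta\ge\|\mathbf u\|_1$. In a trial with attribute error $a_t$,

$$y\,\mathbf u\cdot\mathbf z=y\,(|X\cap K|-r+\tfrac12)\ge\tfrac12-a_t.$$

Sum over the mistakes. Since $\mathbf u\ge\mathbf 0$, we get $M/2-a\le\mathbf u\cdot\boldsymbol\xi\le WN$. We have $pW\le Z$ because $\beta W\ge1$, so Lemma 7 gives

$$M\le2a+10Z+\sqrt{32ZM}.$$

An inequality $M\le A+\sqrt{A'M}$ implies $M\le A+A'+\sqrt{AA'}$. Hence $M\le2a+42Z+\sqrt{64aZ+320Z^2}$, and the claim follows. $\square$

If only $k$ is known, $\beta=1/k$ gives $Z=(r+1)^2kp$, so the bound still has the form (1). This specialization has an unavoidable cost. Suppose a symmetric potential makes predictions independent of the rate and has $M_\eta(k)=O(k\ln n)$ for some $2\le k\le n^{1/6}$. Theorem 4 then forces $M_\eta(1)=\Omega(k\ln n/\ln k)$.

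### 5.2. A bounded range of learning rates

With a finite cap, the algorithm behaves like a $p$-norm algorithm at first and like Winnow once its threshold stops growing.

**Theorem 9.** *Let $1\le H\le n$ and $\Lambda\in[1,\infty]$. Run Table 1 with $\beta=1/H$ and $R=4p\Lambda$. For every real $\eta\in[1,\Lambda]$ and every $1\le k\le n$,*

$$M_\eta(k)\le p\,(k+H)\min\{64\Lambda,\ 368(1+k/H)\}.$$

**Proof:** Put $W=k+H$ and $Z=p\beta W^2=pW(1+k/H)$. Theorem 8 covers $\Lambda=\infty$, so let $\Lambda$ be finite. Put $C=R/\eta\in[4p,4p\Lambda]$. The threshold in Table 1 is at most $\vartheta=\beta C^{p-1}$. We first show that the number $M$ of mistakes satisfies

$$M\le16WC. \tag{14}$$

In a false negative, every $i\in X$ has $s_i<C$, and some relevant count increases. Relevant counts never decrease. So the number $M^+$ of false negatives is at most $k(C+1)$.

Let $\Psi=\frac1p\sum_{i=1}^n(s_i)_+^p$, and let $S$ be as in Lemma 7. We split the attributes of $X$ according to whether $s_i\ge C/2$, and use (13) with $N=C$. In particular, $n(C/2)^{p-1}\le\vartheta/2$. A false negative raises $\Psi$ by at most

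$$\sum_{i\in X}(s_i+1)_+^{p-1}\le2S+\vartheta\le3\vartheta.$$

No false positive raises $\Psi$. One made when $-\beta b\ge C$ has $S\ge\vartheta$, and lowers $\Psi$ by at least

$$\sum_{i\in X}(s_i-1)_+^{p-1}\ge\tfrac12(S-\vartheta/2)\ge\vartheta/4.$$

Since $\Psi$ starts at $0$ and stays nonnegative, there are at most $12M^+$ false positives of this kind.

Just before any other false positive, the false positives outnumber the false negatives by $-b<CH$. So there are at most $M^++CH+1$ of those. Altogether $M\le14k(C+1)+CH+1$, which gives (14) because $C\ge16$. In particular, $M\le64p\Lambda W$.

If $-\beta b$ never exceeds $C$, the run coincides with the uncapped run, and $M\le60Z$ by Theorem 8. Otherwise the two runs coincide up to the first time it does. At that time Lemma 7 and Theorem 8 give

$$C^2<25p^2+480\,p\beta Z\le505\,(p\beta W)^2.$$

So $C\le23\,p\beta W$, and (14) yields $M\le368Z$. $\square$

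For $k=1$ the bound is at most $1472\,pH\le10^4H\ln n$. For $k\ge H$ it is $O(k\min\{\Lambda,k/H\}\ln n)$, which is within a factor $O(\ln(2H))$ of Theorem 4. For constant $H$, the two theorems determine the price of robustness.

**Corollary 10.** *Let $\Lambda\in[1,\infty]$ and $1\le k\le n^{1/6}$. Consider the symmetric potentials with $M_\eta(1)\le10^4\ln n$ for all real $\eta\in[1,\Lambda]$. Among them, the least possible value of $\sup_{\eta\in[1,\Lambda]}M_\eta(k)$ is*

$$\Theta\big(k\min\{k,\Lambda\}\ln n\big).$$

*One potential, depending only on $n$ and $\Lambda$, attains this order for all such $k$.*

**Proof:** Apply Theorem 4 with $H=10^4$ and Theorem 9 with $H=1$. $\square$

Bounds that are linear in $k$ and have a square-root noise term were already known for multiplicative algorithms with tuned rates. Auer and Warmuth (1998) tune the rate using the amount of noise, and Sabato et al. (2015) tune it using $k$, $r$ and the number of trials. Theorem 8 has larger constants, but it needs neither the amount of noise nor the number of trials.

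The tools in this section have precedents. Positive-part polynomial potentials appear in Cesa-Bianchi and Lugosi (2003). Bounding the second-order term by the threshold follows the local-norm argument of Sabato et al. The proof of (14) adapts Littlestone's (1988) count of promotions and demotions.

## 6. Conclusions and open problems

For symmetric potentials and $k\le n^{1/6}$, the answer to Gentile's question depends on what the learner must guarantee. A learner designed for one value of $k$ can ignore its learning rate and be linear in $k$. A learner that ignores its rate and also learns single attributes with $O(\ln n)$ mistakes must be quadratic in $k$. If it need only tolerate a factor $\Lambda$ in the rate, the price on disjunctions is $\min\{k,\Lambda\}$.

Several questions remain. We have not optimized the constants or the exponent $1/6$, and we do not know whether the factor $\ln(2H)$ is needed. The proof uses symmetry repeatedly, and it is open whether Theorem 4 holds without it.

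The theorem also does not cover algorithms that keep extra state in order to change their rate, such as self-confident algorithms (Auer, Cesa-Bianchi, & Gentile, 2002) or scale-free algorithms (Orabona & Pál, 2018). Finally, we have not determined whether a single potential, run at one well-chosen constant rate, can achieve (1) for all $k$ at once.

## Appendix A: Proof of Lemma 3

Assign each $i\in F$ to a uniformly random group and, for each $u$, to a uniformly random pattern. All choices are independent. Part 1 holds with probability $1-o(1)$ by Hoeffding's inequality, since $n/G\ge n^{5/6}$ and there are only polynomially many sets.

There are at most $(T+1)(2Q)^T=\exp(O(n^{1/3}\ln^2n))$ histories. It therefore suffices to show that, for a fixed history and group, each of parts 2–4 fails with probability at most $e^{-m}$. For a fixed history, the attributes behave independently.

*Part 2.* An attribute avoids all negatively labeled patterns with probability at least $(1-1/Q)^t\ge e^{-2t/Q}\ge n^{-1/25}$. Independently, it lies in at least $\lfloor t^+/Q\rfloor\ge\lfloor t^+/k\rfloor$ positively labeled patterns with probability at least $1/2$. This holds because the median of a binomial variable is at least the floor of its mean (Kaas & Buhrman, 1980). The expected number of suitable attributes is thus at least $n^{24/25}/4$, and the Chernoff bound gives the claim.

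*Part 3.* The variable $d_i$ is a sum of $t$ independent centered terms. Each is at most $1$ in absolute value and has variance between $1/(2Q)$ and $1/Q$. Split them into $q=\lfloor\delta\ln n\rfloor$ segments, each of length at least $t/(2q)$. Since $t>t_0$, the sum over a segment has variance $\sigma^2\ge t/(4qQ)\ge5000$.

By the Berry–Esseen theorem, the distribution function of the standardized segment sum is within $1/\sigma$ of the standard normal one. So the segment sum is at least $\sigma$ with probability at least $0.158-1/70>1/8$. Hence, with probability at least $8^{-q}\ge n^{-1/25}$,

$$d_i\ge\tfrac12\sqrt{qt/Q}\ge10^{-4}U_t=100\,\delta U_t.$$

The expected number of such attributes in a given group is at least $\frac12n^{1-1/6-1/25}\ge2n^{3/4}$ for large $n$. By the Chernoff bound, the failure probability is at most $\exp(-n^{3/4}/4)$.

*Part 4.* Since $t>t_0$, we have $U_t\le8t/Q$. Bernstein's inequality gives

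$$\Pr\big(|d_i|>6U_t\big)\le2\exp\Big(-\frac{36U_t^2}{2t/Q+4U_t}\Big)\le\frac2n.$$

The probability that this happens for $m$ or more attributes is at most $\binom nm(2/n)^m\le2^m/m!\le e^{-m}$. $\square$

## References

Auer, P., Cesa-Bianchi, N., & Gentile, C. (2002). Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences, 64*, 48–75.

Auer, P., & Warmuth, M. K. (1998). Tracking the best disjunction. *Machine Learning, 32*, 127–150.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., & Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM, 44*, 427–485.

Cesa-Bianchi, N., & Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning, 51*, 239–261.

Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning, 53*, 265–299.

Grove, A. J., Littlestone, N., & Schuurmans, D. (2001). General convergence results for linear discriminant updates. *Machine Learning, 43*, 173–210.

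Gupta, S., Moondra, J., & Singh, M. (2026). Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177.

Kaas, R., & Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica, 34*, 13–18.

Kivinen, J., & Warmuth, M. K. (2001). Relative loss bounds for multidimensional regression problems. *Machine Learning, 45*, 301–329.

Kivinen, J., Warmuth, M. K., & Auer, P. (1997). The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence, 97*, 325–343.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

Orabona, F., & Pál, D. (2018). Scale-free online learning. *Theoretical Computer Science, 716*, 50–69.

Sabato, S., Shalev-Shwartz, S., Srebro, N., Hsu, D., & Zhang, T. (2015). Learning sparse low-threshold linear classifiers. *Journal of Machine Learning Research, 16*, 1275–1304.
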